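\documentclass[10pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\usepackage[left=2.7cm,right=2.7cm,top=3.0cm,bottom=3.0cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Emv}{\mathcal{E}^{\mathrm{mv}}}
\newcommand{\Esr}{\mathcal{E}^{\mathrm{sr}}}
\newcommand{\Epw}{\mathcal{E}^{\mathrm{pw}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\CE}{CE}

\begin{document}

\title{\bf Dynamic portfolio selection with an unknown deterministic drift: no-shorting constraints never increase the relative cost of learning}
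\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether portfolio constraints make an unknown market harder to learn. A price-taking investor trades in continuous time after observing finitely many training trajectories. The volatility is deterministic and known, and the drift is an unknown bounded function of time. The efficiency of a strategy is its performance relative to an informed investor who faces the same constraint. We prove that every admissible unconstrained strategy can be converted into a no-shorting strategy whose mean--variance efficiency, for a given Lagrange multiplier, is at least as high in all markets simultaneously. This follows from a preference-free comparison of terminal wealth distributions, which holds for every closed convex cone and also covers the monotone Sharpe ratio and power and exponential utilities. For power and logarithmic utilities we extend the result to every closed convex set of portfolio proportions containing the origin, and we show that convexity cannot be dropped. In these criteria, any finite-sample guarantee that is attainable without constraints is therefore attainable with them, with the same constants. Truncating short positions does not achieve this. Our conversion reflects each forbidden trade and averages the real and reflected strategies until their wealth processes meet.
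\end{abstract}

\section{Introduction}

Portfolio constraints have been a central theme of the mean--variance (MV) theory of \citet{markowitz} since \citet{zhouli} formulated it in continuous time. \citet{lizhoulim} solve the problem without shorting, and \citet{huzhou} treat general cones. \citet{ck} give the corresponding theory for expected utility. When the coefficients are deterministic and known, the effect of a cone constraint is well understood: the tangency portfolio is projected onto the cone, and the investor forgoes a computable part of the squared Sharpe ratio.

Much less is known when the coefficients must be learned. \citet{wzz} and \citet{wangzhou} initiate a reinforcement learning (RL) approach, and \citet{hjz} prove a sublinear regret bound for the unconstrained MV problem. \citet{lwz}, the starting point of the present paper, point out that a no-shorting constraint destroys the Gaussian structure behind these results. They restore it by constraining only the mean of the exploratory policy, and prove that the optimal mean solves the original problem. \citet{zlz} and \citet{wplw} extend this idea to regime switching and to constrained linear--quadratic control. These theorems identify the policy to be learned. They leave open a more basic question. \emph{Does the constraint make learning harder, or does it only make the analysis harder?} In other words, can a no-shorting investor get as close to her optimum as an unconstrained investor gets to his, from the same data?

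In one period the answer is classical. Projecting an estimated portfolio onto a convex set, in the covariance metric, gives a loss against the constrained optimum no larger than the original loss against the unconstrained optimum. This is the inequality underlying sharp oracle bounds for constrained least squares; see, e.g., \citet{bellec}. Related benefits of constraints in static models are studied by \citet{jm} and \citet{fzy}, and \citet{abouhamad} report that unconstrained training works at least as well as constrained training for long-only minimum-variance portfolios. The projection argument extends to logarithmic utility, and to linear policies whose coefficients are frozen after training. Optimal dynamic strategies, however, generally keep learning while they trade and hedge against what they will learn \citep{dnp}. Deleting a short position then changes the wealth at stake in every later decision. We show in Section~\ref{sec:examples} that this can turn an efficiency close to one into zero.

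We prove that the answer is nevertheless affirmative for general dynamic strategies. The investor is a price taker, the volatility is deterministic and known, and the drift is an unknown bounded measurable function of time. Our results are as follows.
\begin{itemize}
\item For a closed convex cone $K$, every admissible strategy has a $K$-valued counterpart with the following property (Theorem~\ref{thm:cone}). In every market, the counterpart's terminal wealth is enough to buy the terminal wealth distribution of the original strategy, in an auxiliary market that offers exactly the Sharpe ratio forgone by an \emph{informed} constrained investor. The counterpart depends on neither the drift nor the preference.
\item Consequently the counterpart is at least as efficient in every market, for the monotone Sharpe ratio and for all power and exponential utilities. The same holds for the Lagrangian MV objective once trading is stopped at the multiplier. In all markets whose tangency portfolio lies in $K$, the counterpart dominates the original strategy in the second order (Corollary~\ref{cor:eff}).
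\item For power and logarithmic utilities, the comparison of efficiencies holds for every closed convex set of portfolio proportions containing the origin (Theorem~\ref{thm:convex}). This includes no-borrowing, position and leverage limits.
\item For constant volatility, we show that convexity is necessary, and we determine exactly which tightenings of one cone constraint to another admit such a conversion (Theorem~\ref{thm:converse}).
\end{itemize}
The comparisons hold market by market and at every sample size. In these criteria, they reduce the question of what can be guaranteed under constraints to the same question without them. We know of no earlier comparison of this kind for general dynamic strategies.

The main idea is to remove forbidden trades one at a time, backward in time. For each of them the investor imagines the price history in which that trade had the opposite outcome. She holds the average of the real and imagined continuation strategies until the two wealth processes meet, and then returns to the real one. The ingredients have precedents. Pairing a point with its mirror image is the polarization method of analysis \citep{bs}. Exchanging continuous processes when they cross is a standard coupling device, used in finance by \citet{hobson}. Evaluating a strategy by the price of its payoff distribution is due to \citet{dybvig}, who works in one known market. Our conversion tracks exponentially many imagined histories and ends with a compactness argument, so it establishes what is attainable but is not a fast algorithm.

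Section~\ref{sec:form} sets up the model. Section~\ref{sec:cone} treats cone constraints. Section~\ref{sec:convex} treats general convex constraints and proves the converse results. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}

We first describe the market and the measures of efficiency. We then introduce the auxiliary market in terms of which the main theorem is stated.

\subsection{Notation}
Let $M$ be a positive definite matrix and $K\subset\R^m$ a closed set containing $0$. We write
\begin{itemize}
\item $|a|_M:=(a^\intercal Ma)^{1/2}$, and $\dist_M$ for the corresponding distance;
\item $y_+:=\max(y,0)$;
\item $S_K(\beta,M):=\sup_{a\in K}\bigl(2a^\intercal\beta-|a|_M^2\bigr)=\beta^\intercal M^{-1}\beta-\dist_M(M^{-1}\beta,K)^2$.
\end{itemize}
The function $S_K$ is continuous, and $S_K(h\beta,hM)=hS_K(\beta,M)$ for $h>0$. The subscript $K$ is omitted throughout when $K=\R^m$.

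\subsection{The Market and Learning Strategies}
The cumulative excess returns of $m$ stocks are
\begin{equation*}
R_t=\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,T],
\end{equation*}
where $W$ is an $m$-dimensional Brownian motion. The following assumptions are in force in all our results.
\begin{enumerate}
\item The volatility $\sigma$ is deterministic, measurable, bounded and known, and $C_t:=\sigma_t\sigma_t^\intercal\succeq\delta I$ for some $\delta>0$.
\item The drift $b$ is deterministic, measurable and bounded. Nothing else is known about it, not even a bound. We call each such $b$ a \emph{market}.
\end{enumerate}
Before time $0$ the investor receives training data $\mathsf D$. It consists of $n\geq0$ independent copies of the trajectory $R$, together with an independent uniform random variable that she may use for randomization. If $n\geq1$, the quadratic variation of the data reveals $C$, which is why we regard it as known.

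We work on the canonical space $\Omega$ of pairs $(\mathsf D,R)$, with $\F_t:=\sigma(\mathsf D,R_s:s\le t)$. Let $\PP_b$, $\E_b$ and $\Law_b$ denote probability, expectation and distribution in market $b$. The measures $\PP_b$ are equivalent, and their mutual densities are lognormal. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\text{a family bounded in $L^p(\PP_b)$ is bounded in $L^{p'}(\PP_{b'})$ for all $b'$ and all $p'<p$.}
\end{equation}

A \emph{strategy} is a predictable process $u$ of discounted dollar positions with $\int_0^T|u_t|^2dt<\infty$ almost surely. Given $x_0>0$, its discounted wealth is
\begin{equation*}
x^u_t=x_0+\int_0^tu_s^\intercal\,dR_s.
\end{equation*}
A strategy does not depend on $b$. It represents a complete learning procedure, model-based or model-free, including any learning done while trading. We call $u$ \emph{admissible} if
\begin{equation*}
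\|u\|_p:=\Bigl\|\Bigl(\int_0^T|u_t|^2dt\Bigr)^{1/2}\Bigr\|_{L^p(\PP_0)}<\infty\quad\text{for some }p\in(1,\infty).
\end{equation*}
By \eqref{eq:holder}, this includes every strategy that is square integrable in some market. We call $u$ \emph{solvent} if $x^u\geq0$.

For a cone $K$ we impose the constraint that $u$ be \emph{$K$-valued}; no-shorting is the case $K=\R^m_+$. For a general set $K$ we constrain the proportions, and call $u$ \emph{$K$-feasible} if it is solvent and $u_t\in x^u_tK$ almost everywhere.

\subsection{Efficiency}
Define
\begin{equation*}
\Theta_K(b):=\int_0^TS_K(b_t,C_t)\,dt,\qquad
\tau_K(b):=\Theta(b)-\Theta_K(b)=\int_0^T\dist_{C_t}(C_t^{-1}b_t,K)^2\,dt.
\end{equation*}
For a cone, $\tau_K(b)$ is the cumulative squared Sharpe ratio that an informed investor loses to the constraint.

After introducing a Lagrange multiplier $w>x_0$, the MV problem is to minimize $\E_b[(x^u_T-w)^2]$. For known $b$ and a closed convex cone $K$, the minimum is $(w-x_0)^2e^{-\Theta_K(b)}$ \citep{lizhoulim,huzhou}. Accordingly we set
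\begin{equation*}
\Emv_K(u;b,w):=\frac{(w-x_0)^2e^{-\Theta_K(b)}}{\E_b[(w-x^u_T)^2]},\qquad
\Esr_K(u;b):=e^{-\Theta_K(b)}\sup_{w>x_0}\frac{(w-x_0)^2}{\E_b[(w-x^u_T)_+^2]}.
\end{equation*}
The second measure involves no multiplier. For square-integrable wealth, its supremum is one plus the square of the monotone Sharpe ratio, the best Sharpe ratio obtainable when surplus may be discarded \citep{cerny}.

For $\gamma>0$ let $U_\gamma(x):=x^{1-\gamma}/(1-\gamma)$, with $U_1:=\log$, and let $\CE_{b,\gamma}(X):=U_\gamma^{-1}(\E_b[U_\gamma(X)])$. For a solvent strategy we set
\begin{equation*}
\Epw_K(u;b,\gamma):=\frac{\CE_{b,\gamma}(x^u_T)}{x_0\exp\bigl(\Theta_{\gamma K}(b)/(2\gamma)\bigr)}.
\end{equation*}
For convex $K$, the denominator is the optimal certainty equivalent of an informed $K$-feasible investor \citep{ck}. These optimal values explain the definitions, but our proofs use only the displayed formulas.

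\subsection{An Auxiliary Market}
Consider a Black--Scholes market with known coefficients and cumulative squared Sharpe ratio $\tau\geq0$, in which independent risks are traded at fair odds. Its state price density $Z$ satisfies $\log Z\sim\mathcal N(-\tau/2,\tau)$.

\begin{definition}\label{def:dom}
Let $\mu,\mu'$ be distributions on $\R$ with finite means. We write $\mu\succeq_\tau\mu'$ if there are random variables $Y\sim\mu$, $X\sim\mu'$ and $Z$ on some probability space such that $\log Z\sim\mathcal N(-\tau/2,\tau)$, $Z$ is independent of $Y$, $ZX$ is integrable, and
\begin{equation*}
\E[ZX\mid Y]\le Y.
\end{equation*}
\end{definition}

Thus an investor who enters the auxiliary market with wealth distributed as $\mu$ can afford to leave it with wealth distributed as $\mu'$. For $\tau=0$ this is second-order stochastic dominance.

\section{Analyzing Cone Constraints}\label{sec:cone}

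In this section $K$ is a closed convex cone. We convert strategies that trade on a grid, price the trades that the conversion removes, and then refine the grid.

Let $N$ be a power of two, $t_k:=kT/N$ and $I_k:=(t_{k-1},t_k]$. Put
\begin{equation*}
\Delta_k:=R_{t_k}-R_{t_{k-1}},\qquad\Sigma_k:=\int_{I_k}C_t\,dt,\qquad\beta_k:=\int_{I_k}b_t\,dt.
\end{equation*}
A \emph{grid strategy} has the form $u=\sum_ku_k\mathbf 1_{I_k}$, with $u_k$ bounded and $\F_{t_{k-1}}$-measurable. Let $a_k$ be the projection of $u_k$ onto $K$ in the norm $|\cdot|_{\Sigma_k}$, and write
\begin{equation}\label{eq:split}
u_k=a_k+\kappa_ke_k,\qquad\kappa_k\geq0,\qquad|e_k|_{\Sigma_k}=1.
\end{equation}
Where $\kappa_k=0$, we take $e_k$ to be a fixed unit vector. We call $\kappa_ke_k$ the \emph{forbidden trade}. Since $K$ is a convex cone,
\begin{equation}\label{eq:moreau}
e_k^\intercal\Sigma_ka_k=0\quad\text{and}\quad e_k^\intercal\Sigma_ka\le0\ \text{ for all }a\in K,\qquad\text{on }\{\kappa_k>0\}.
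\end{equation}

\subsection{Removing the Forbidden Trades}
Let $\xi_k:=e_k^\intercal\Delta_k$, and define the reflection $\iota_k:\Omega\to\Omega$ by
\begin{equation}\label{eq:reflection}
\iota_k(\mathsf D,R):=\Bigl(\mathsf D,\ R-2\xi_k\int_0^{\,\cdot}\mathbf 1_{I_k}(s)\,C_se_k\,ds\Bigr).
\end{equation}
This map leaves the data, the path up to $t_{k-1}$ and the increments after $t_k$ unchanged. It satisfies $\xi_k\circ\iota_k=-\xi_k$ and is an involution. It does not depend on $b$, and at any time $t\geq t_k$ the investor can compute the reflected history up to $t$. We call a random variable $F$ \emph{$\iota_k$-invariant} if $F\circ\iota_k=F$.

\begin{lemma}\label{lem:reflect}
Let $s_k:=e_k^\intercal\beta_k$ and $q_k:=e^{s_k\xi_k}/(2\cosh(s_k\xi_k))$. For every random variable $F\geq0$,
\begin{equation*}
\E_b[F]=\E_b\bigl[q_kF+(1-q_k)\,F\circ\iota_k\bigr].
\end{equation*}
In particular, $\iota_k$ preserves $\PP_0$.
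\end{lemma}

\begin{proof}
Condition on $\F_{t_{k-1}}$. Then $\xi_k\sim\mathcal N(s_k,1)$, and the Gaussian process $R-\xi_k\int_0^\cdot\mathbf 1_{I_k}C_se_k\,ds$ is uncorrelated with $\xi_k$, hence independent of it. The map $\iota_k$ fixes this process and reverses the sign of $\xi_k$. Given $|\xi_k|=r$, the values $\pm r$ have probabilities proportional to $e^{\pm s_kr}$. This proves the formula. For $b=0$ we have $q_k=1/2$.
\end{proof}

We now define strategies $u^{(N)},u^{(N-1)},\dots,u^{(0)}$, with wealth processes $x^{(k)}$, such that $u^{(k)}$ agrees with $u$ up to $t_k$ and is $K$-valued afterwards. Start with $u^{(N)}:=u$. Given $u^{(k)}$, let $\vartheta_k:=t_k$ if $\kappa_k=0$, and otherwise let
\begin{equation*}
\vartheta_k:=\inf\bigl\{t\in[t_k,T]:x^{(k)}_t=x^{(k)}_t\circ\iota_k\bigr\},\qquad\inf\emptyset:=\infty.
\end{equation*}
Set
\begin{equation}\label{eq:surgery}
u^{(k-1)}_t:=\begin{cases}
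u_t,&t\le t_{k-1},\\
a_k,&t\in I_k,\\
\frac12\bigl(u^{(k)}_t+u^{(k)}_t\circ\iota_k\bigr),&t_k<t\le\vartheta_k,\\
u^{(k)}_t,&t>\vartheta_k.
\end{cases}
\end{equation}
By induction, each $u^{(k)}$ is a bounded, adapted, left-continuous step process with a bounded number of jumps. Its wealth is therefore defined at every point of $\Omega$ as a finite sum and is continuous in $t$, and $\vartheta_k$ is a stopping time. Since $K$ is convex, $u^{(k-1)}$ is $K$-valued after $t_{k-1}$. We call the $K$-valued strategy $u^{(0)}$ the \emph{conversion} of $u$.

\begin{lemma}\label{lem:surgery}
The event $A_k:=\{\vartheta_k=\infty\}$ is $\iota_k$-invariant, and so is the restriction of $x^{(k-1)}_T$ to $A_k$. There is an $\iota_k$-invariant $h_k\geq0$, vanishing outside $A_k$, such that
\begin{equation}\label{eq:gap}
x^{(k)}_T=x^{(k-1)}_T+h_k\sgn\xi_k.
\end{equation}
Moreover, $\|x^{(0)}_T\|_{L^p(\PP_0)}\le\|x^u_T\|_{L^p(\PP_0)}$ for all $p\geq1$.
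\end{lemma}

\begin{proof}
The time $\vartheta_k$ is invariant by its definition. If $\kappa_k=0$, then \eqref{eq:surgery} changes nothing. If $\kappa_k>0$, then $a_k^\intercal\Delta_k$ is invariant by \eqref{eq:moreau}, and so
\begin{equation*}
x^{(k)}_{t_k}=x^{(k-1)}_{t_k}+\kappa_k\xi_k,\qquad x^{(k)}_{t_k}\circ\iota_k=x^{(k-1)}_{t_k}-\kappa_k\xi_k.
\end{equation*}
After $t_k$ the real and reflected returns have the same increments. Hence $x^{(k-1)}$ is the midpoint of $x^{(k)}$ and $x^{(k)}\circ\iota_k$ from $t_k$ until $\vartheta_k$, and equals $x^{(k)}$ from then on. On $A_k$ the continuous difference $x^{(k)}-x^{(k)}\circ\iota_k$ never vanishes, so it keeps the sign of $\xi_k$. This proves the first assertions, with $h_k:=\frac12|x^{(k)}_T-x^{(k)}_T\circ\iota_k|\mathbf 1_{A_k}$. Finally, on $A_k$ we have $|x^{(k-1)}_T|^p\le\frac12(|x^{(k)}_T|^p+|x^{(k)}_T|^p\circ\iota_k)$, and $\iota_k$ preserves $\PP_0$. Thus no step increases the $L^p(\PP_0)$ norm.
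\end{proof}

The essential point is the sign of $h_k$. Whatever happens after $t_k$, the removed trade amounts to a bet \emph{in favor of} $\xi_k$. By \eqref{eq:moreau}, such a bet can earn no more than the Sharpe ratio that an informed constrained investor forgoes.

\subsection{Pricing the Removed Trades}
Let $u$ be admissible, with $\|u\|_p<\infty$. Choose grid strategies $u^N$ with $\|u^N-u\|_p\to0$. By the Burkholder--Davis--Gundy and Doob inequalities, $\|v\|_p$ and $\|x^v_T-x_0\|_{L^p(\PP_0)}$ are equivalent norms on the strategies $v$ with $\|v\|_p<\infty$. Hence $x^{u^N}_T\to x^u_T$ in $L^p(\PP_0)$. Let $\hat X^N$ be the terminal wealth of the conversion of $u^N$. By Lemma~\ref{lem:surgery}, the sequence $(\hat X^N)$ is bounded in $L^p(\PP_0)$.

\begin{lemma}\label{lem:price}
For every market $b$, every weak limit point $\mu$ of the distributions $\Law_b(\hat X^N)$ satisfies $\mu\succeq_{\tau_K(b)}\Law_b(x^u_T)$.
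\end{lemma}

\begin{proof}
Write $\tau:=\tau_K(b)$. We apply the construction above to $u^N$ and suppress $N$ where possible.

\emph{1. The available Sharpe ratio.}
Let $d_k:=\dist_{\Sigma_k}(\Sigma_k^{-1}\beta_k,K)$, a deterministic number. On $\{\kappa_k>0\}$, \eqref{eq:moreau} gives $s_k\le e_k^\intercal\Sigma_k(\Sigma_k^{-1}\beta_k-a)$ for all $a\in K$. For some constant $c$ independent of $N$, we then have
\begin{equation}\label{eq:d}
s_k\le d_k\ \text{ on }\{\kappa_k>0\},\qquad|s_k|+d_k\le cN^{-1/2},\qquad\sum_kd_k^2\to\tau.
\end{equation}
For the last claim, note that $\sum_kd_k^2$ is the time integral of $S-S_K$ evaluated at the grid averages of $(b,C)$. These averages converge boundedly almost everywhere.

\emph{2. Putting the trades back.}
On a new probability space we construct points $\omega_0,\dots,\omega_N$ of $\Omega$ and real variables $\eta_1,\dots,\eta_N$. Let $\G_k:=\sigma(\omega_0,\eta_1,\dots,\eta_k)$. Draw $\omega_0$ from $\PP_b$. Given $\G_{k-1}$, let $\eta_k:=\xi_k(\omega_{k-1})$ with probability $q_k(\omega_{k-1})$, and $\eta_k:=-\xi_k(\omega_{k-1})$ otherwise. If the sign was reversed and $\omega_{k-1}\in A_k$, put $\omega_k:=\iota_k(\omega_{k-1})$. In all other cases put $\omega_k:=\omega_{k-1}$. Applying Lemma~\ref{lem:reflect} to $F\mathbf 1_{A_k}$ shows inductively that every $\omega_k$ has distribution $\PP_b$.

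Let $Y_k:=x^{(k)}_T(\omega_k)$. Then $Y_0\sim\Law_b(\hat X^N)$ and $Y_N\sim\Law_b(x^{u^N}_T)$. From now on $h_k$ and $s_k$ are evaluated at $\omega_{k-1}$, and $r_k:=|\xi_k(\omega_{k-1})|$. All three are $\G_{k-1}$-measurable. Given $\G_{k-1}$, the variable $\eta_k$ equals $\pm r_k$ with probabilities proportional to $e^{\pm s_kr_k}$. If $\omega_{k-1}\in A_k$, then $\xi_k(\omega_k)=\eta_k$. Lemma~\ref{lem:surgery} therefore gives, in all cases,
\begin{equation*}
Y_k=Y_{k-1}+h_k\sgn\eta_k.
\end{equation*}
Define
\begin{equation*}
z_k:=\frac{e^{-d_k\eta_k}}{\E[e^{-d_k\eta_k}\mid\G_{k-1}]},\qquad Z_k:=z_1\cdots z_k,\qquad Z_0:=1.
\end{equation*}
For fixed $N$ all these variables have moments of every order. Since $h_k>0$ implies $\kappa_k>0$, \eqref{eq:d} yields
\begin{equation*}
\E[z_k(Y_k-Y_{k-1})\mid\G_{k-1}]=h_k\tanh\bigl((s_k-d_k)r_k\bigr)\le0.
\end{equation*}
So $(Z_kY_k)$ is a supermartingale, and
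\begin{equation}\label{eq:budget}
\E[Z_NY_N\mid\G_0]\le Y_0.
\end{equation}

\emph{3. The limit of the state price density.}
The map $\iota_k$ preserves $|\xi_k|$, and the maps $\iota_j$ with $j>k$ preserve $\xi_k$. Hence $r_k=|\xi_k(\omega_N)|$ for all $k$, where $\omega_N\sim\PP_b$. Under $\PP_b$ the variables $\xi_k-e_k^\intercal\beta_k$ are independent standard normals. With $V:=\sum_kd_k^2r_k^2$, it follows from \eqref{eq:d} that
\begin{equation}\label{eq:lln}
V\to\tau\ \text{ and }\ N^{-1/2}\max_kr_k\to0\ \text{ in probability},\qquad\limsup_N\E[e^{\lambda V}]<\infty\ \text{ for all }\lambda>0.
\end{equation}
The conditional cumulant generating function of $\eta_k$ is $\lambda\mapsto\log\cosh((s_k+\lambda)r_k)-\log\cosh(s_kr_k)$. Its second derivative is $r_k^2/\cosh^2((s_k+\lambda)r_k)$. Write
\begin{equation*}
\log z_k=\zeta_k-\psi_k,\qquad\zeta_k:=-d_k\bigl(\eta_k-\E[\eta_k\mid\G_{k-1}]\bigr),\qquad\psi_k:=\log\E[e^{\zeta_k}\mid\G_{k-1}].
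\end{equation*}
By Taylor's formula, both $\E[\zeta_k^2\mid\G_{k-1}]$ and $2\psi_k$ lie between $d_k^2r_k^2/\cosh^2(cN^{-1/2}r_k)$ and $d_k^2r_k^2$. Their sums over $k$ thus tend to $\tau$ in probability. Also $|\zeta_k|\le2d_kr_k$, a predictable bound whose maximum tends to zero in probability, so the conditional Lindeberg condition holds. These are the hypotheses of the martingale central limit theorem with a constant limiting variance \citep[Corollary~3.1]{hh}. We obtain
\begin{equation}\label{eq:clt}
\log Z_N\Rightarrow\mathcal N(-\tau/2,\tau).
\end{equation}
The convergence \eqref{eq:clt} persists if the probability is multiplied by $\G_0$-measurable densities bounded uniformly in $N$, because this changes neither the conditional distributions nor the limits in probability.

The bound on the second derivative also gives $\E[z_k^{2\lambda}\mid\G_{k-1}]\le e^{2\lambda^2d_k^2r_k^2}$ for $\lambda>0$. Hence $\E[Z_N^{2\lambda}e^{-2\lambda^2V}]\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:lln},
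\begin{equation}\label{eq:mom}
\limsup_N\E[Z_N^\lambda]\le\limsup_N\E[e^{2\lambda^2V}]^{1/2}<\infty.
\end{equation}

\emph{4. Conclusion.}
Take a subsequence along which $(Y_0,Y_N,Z_N)\Rightarrow(Y,X,Z)$ with $Y\sim\mu$. Then $X\sim\Law_b(x^u_T)$. Let $f\geq0$ be bounded and continuous. If $\E[f(Y)]>0$, apply \eqref{eq:clt} with the densities $f(Y_0)/\E[f(Y_0)]$. As $f$ is arbitrary, $Z$ is independent of $Y$ and has the required distribution. By \eqref{eq:holder} and \eqref{eq:mom}, the variables $Y_0$ and $Z_NY_N$ are uniformly integrable as $N\to\infty$. So \eqref{eq:budget} passes to the limit and gives $\E[f(Y)(ZX-Y)]\le0$. This means that $\E[ZX\mid Y]\le Y$.
\end{proof}

\subsection{The Transfer Theorem}
It remains to produce one limiting strategy that serves all markets.

\begin{theorem}\label{thm:cone}
Let $K\subset\R^m$ be a closed convex cone. For every admissible strategy $u$ there is an admissible $K$-valued strategy $\hat u$ such that
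\begin{equation*}
\Law_b(x^{\hat u}_T)\ \succeq_{\tau_K(b)}\ \Law_b(x^u_T)\qquad\text{for every market }b.
\end{equation*}
\end{theorem}

\begin{proof}
Along a subsequence, chosen once and for all, $\hat X^N$ converges weakly in $L^p(\PP_0)$ to some $\hat X$. The set of terminal wealths of $K$-valued strategies $v$ with $\|v\|_p<\infty$ is convex. It is closed in $L^p(\PP_0)$ by the equivalence of norms noted above, and hence weakly closed. Thus $\hat X=x^{\hat u}_T$ for an admissible $K$-valued $\hat u$.

Fix $b$. Along a further subsequence $\Law_b(\hat X^N)$ converges to some $\mu$. Let $(Y,X,Z)$ be given by Lemma~\ref{lem:price}. For convex Lipschitz $f$, the functional $F\mapsto\E_b[f(F)]$ is convex and continuous on $L^p(\PP_0)$, hence weakly lower semicontinuous. Together with uniform integrability, this gives
\begin{equation*}
\E_b[f(\hat X)]\le\lim_N\E_b[f(\hat X^N)]=\E[f(Y)].
\end{equation*}
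So $\Law_b(\hat X)$ precedes $\mu$ in the convex order. By the theorem of \citet{strassen}, two such distributions have a martingale coupling. On an extended space we may therefore find $\hat Y\sim\Law_b(\hat X)$ with $\E[Y\mid\hat Y]=\hat Y$, and we may take $\hat Y$ conditionally independent of $(X,Z)$ given $Y$. Then $Z$ is independent of $(\hat Y,Y)$, and
\begin{equation*}
\E[ZX\mid\hat Y]=\E\bigl[\,\E[ZX\mid Y]\bigm|\hat Y\bigr]\le\E[Y\mid\hat Y]=\hat Y.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:eff}
Let $K$, $u$ and $\hat u$ be as in Theorem~\ref{thm:cone}. The following hold in every market $b$.
\begin{enumerate}
\item[(i)] For $w>x_0$, let $\hat u^w$ follow $\hat u$ until its wealth first reaches $w$ and hold no stocks afterwards. Then
\begin{equation*}
\Emv_K(\hat u^w;b,w)\geq\Emv(u;b,w),\qquad\Esr_K(\hat u;b)\geq\Esr(u;b).
\end{equation*}
\item[(ii)] If $u$ is solvent, so is $\hat u$, and $\Epw_K(\hat u;b,\gamma)\geq\Epw(u;b,\gamma)$ for all $\gamma>0$.
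\item[(iii)] For all $\alpha>0$, we have $e^{\Theta_K(b)/2}\,\E_b[e^{-\alpha x^{\hat u}_T}]\le e^{\Theta(b)/2}\,\E_b[e^{-\alpha x^u_T}]$.
\item[(iv)] If $C_t^{-1}b_t\in K$ for almost all $t$, then $\E_b[U(x^{\hat u}_T)]\geq\E_b[U(x^u_T)]$ for every nondecreasing concave $U$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $(Y,X,Z)$ as in Definition~\ref{def:dom}, with $\tau=\tau_K(b)$. Note that $\E[Z^\lambda\mid Y]=e^{\lambda(\lambda-1)\tau/2}$.

(i) We have $w-Y\le\E[Z(w-X)_+\mid Y]\le e^{\tau/2}\,\E[(w-X)_+^2\mid Y]^{1/2}$. Hence
\begin{equation*}
\E_b[(w-x^{\hat u}_T)_+^2]\le e^{\tau}\,\E_b[(w-x^u_T)_+^2].
\end{equation*}
Both claims follow, since $(w-x^{\hat u^w}_T)^2\le(w-x^{\hat u}_T)_+^2$.

(ii) If $X\geq0$ then $Y\geq0$. The wealth $x^{\hat u}$ is a $\PP_0$-martingale, so it is nonnegative throughout. For $\gamma\ne1$, H\"older's inequality gives
\begin{equation}\label{eq:power}
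\E[X^{1-\gamma}\mid Y]^{1/(1-\gamma)}\le\E[ZX\mid Y]\;\E[Z^{1-1/\gamma}]^{\gamma/(1-\gamma)}\le Ye^{\tau/(2\gamma)}.
\end{equation}
For $\gamma=1$, Jensen's inequality applied to $\log(ZX)$ gives $\E[\log X\mid Y]\le\log Y+\tau/2$. In both cases $\CE_{b,\gamma}(x^u_T)\le e^{\tau/(2\gamma)}\CE_{b,\gamma}(x^{\hat u}_T)$. This is the claim, because $\gamma K=K$.

(iii) By Jensen's inequality, $\E[e^{-\alpha X}\mid Y]=\E[Ze^{-\alpha X-\log Z}\mid Y]\geq e^{-\alpha Y-\tau/2}$.

(iv) Here $Z=1$, and Jensen's inequality applies directly.
\end{proof}

We comment on the scope of these results. First, the inequalities hold separately in each market, so they survive any monotone aggregation. For instance, for every class $\mathcal B$ of markets and every sample size $n$,
\begin{equation*}
\sup_{u\ K\text{-valued}}\ \inf_{b\in\mathcal B}\Emv_K(u;b,w)\ \geq\ \sup_u\ \inf_{b\in\mathcal B}\Emv(u;b,w),
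\end{equation*}
where both suprema are over admissible strategies. The same is true with an average under any prior in place of the infimum. Equality holds when $\tau_K$ vanishes on $\mathcal B$, since the two normalizations then agree.

Second, a price taker observes the same returns whatever she trades. Episode $j$ of an online algorithm is thus a strategy with $n=j-1$. If these strategies are admissible, converting each of them yields an algorithm that never shorts, not even in training, and is at least as efficient in every episode.

Finally, $\tau_K(b)$ cannot be replaced by a smaller number $\tau$. If $u$ is the unconstrained log-optimal strategy for $b$, the proof of (ii) would give $\hat u$ an expected logarithmic growth of at least $(\Theta(b)-\tau)/2$. This exceeds the constrained optimum $\Theta_K(b)/2$.

\section{General Convex Constraints}\label{sec:convex}

When $K$ is not a cone, the opportunity forgone by an informed investor depends on her risk aversion. We show that one conversion still serves all power utilities. We then prove that convexity is the right hypothesis.

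\subsection{Power Utilities}
We need the following compactness result, which is proved in Appendix~\ref{app:closure}.

\begin{lemma}\label{lem:closure}
Let $K$ be closed and convex with $0\in K$. For any sequence $(v^j)$ of $K$-feasible strategies there is a $K$-feasible $v$ such that $\CE_{b,\gamma}(x^v_T)\geq\liminf_j\CE_{b,\gamma}(x^{v^j}_T)$ for all $b$ and all $\gamma>0$.
\end{lemma}

\begin{theorem}\label{thm:convex}
Let $K\subset\R^m$ be closed and convex with $0\in K$. For every solvent strategy $u$ there is a $K$-feasible strategy $\hat u$ such that
\begin{equation*}
\Epw_K(\hat u;b,\gamma)\geq\Epw(u;b,\gamma)\qquad\text{for every market $b$ and every }\gamma>0.
\end{equation*}
\end{theorem}

\begin{proof}
We must show that $\CE_{b,\gamma}(x^u_T)\le e^{\tau_{\gamma K}(b)/(2\gamma)}\CE_{b,\gamma}(x^{\hat u}_T)$.

\emph{1. Reduction.}
By Lemma~\ref{lem:closure}, the theorem holds for $u$ if it holds for strategies $u^j$ such that $\liminf_j\CE_{b,\gamma}(x^{u^j}_T)\geq\CE_{b,\gamma}(x^u_T)$ for all $b$ and $\gamma$. We use this three times.

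The wealth of $(1-\varepsilon)u$ is $(1-\varepsilon)x^u+\varepsilon x_0$, so we may assume $x^u\geq\varepsilon x_0$. Next let $\pi:=u/x^u$, and use the proportions $\pi\mathbf 1_{\{|\pi|\le j\}}$ until the resulting wealth falls to $\varepsilon x_0/2$. The terminal wealths are bounded away from zero and converge to $x^u_T$ in probability. By Fatou's lemma we may thus assume that $\pi$ is bounded. Finally, wealth processes with uniformly bounded proportions have uniformly bounded moments of every positive and negative order. Approximating $\pi$ boundedly in $L^2$, we may assume that it takes values in a finite set $\Pi$, is constant on each cell of a fixed dyadic grid, and is determined at the start of that cell. We call these cells \emph{blocks}, and write $x:=x^u$.

\emph{2. The conversion.}
Take a finer grid with $N$ steps. Decompose the proportion on $I_k$ as $\pi_k=a_k+\kappa_ke_k$, as in \eqref{eq:split}. In place of \eqref{eq:moreau} we have
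\begin{equation}\label{eq:normal}
e_k^\intercal\Sigma_k(a-a_k)\le0\quad\text{for all }a\in K,\qquad\text{on }\{\kappa_k>0\}.
\end{equation}
This time put $\xi_k:=e_k^\intercal(\Delta_k-\Sigma_ka_k)$, and define $\iota_k$ by \eqref{eq:reflection} with this $\xi_k$. Again $\iota_k$ is an involution that reverses $\xi_k$, and Lemma~\ref{lem:reflect} holds with $e_k^\intercal(\beta_k-\Sigma_ka_k)$ in place of $s_k$. We have
\begin{equation}\label{eq:growth}
x_{t_k}=x_{t_{k-1}}B_k\,e^{\kappa_k\xi_k-\kappa_k^2/2},\qquad B_k:=\exp\bigl(a_k^\intercal\Delta_k-\tfrac12|a_k|_{\Sigma_k}^2\bigr).
\end{equation}
We define positive wealth processes $G^{(k)}$ on $[t_k,T]$, starting from $1$ and with proportions in $K$. Let $G^{(N)}:=1$. Given $G^{(k)}$, put
\begin{equation*}
H_t:=\frac{e^{\kappa_k\xi_k}}{\cosh(\kappa_k\xi_k)}\,G^{(k)}_t,\qquad t\geq t_k,
\end{equation*}
so that $H_{t_k}+H_{t_k}\circ\iota_k=2$. Let $G^{(k-1)}$ use the proportion $a_k$ on $I_k$. After $t_k$, let it equal $B_k(H+H\circ\iota_k)/2$ until $H$ and $H\circ\iota_k$ meet, and $B_kH$ from then on. The proportion of a sum of wealth processes is a convex combination of their proportions. Thus $x_0G^{(0)}$ is the wealth of a $K$-feasible strategy, which depends on neither $b$ nor $\gamma$. Its proportions are bounded uniformly in $N$, because $|a_k|_{\Sigma_k}\le|\pi_k|_{\Sigma_k}$.

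\emph{3. One step.}
Fix $b$ and $\gamma$, and let $d_k:=\dist_{\Sigma_k}(\Sigma_k^{-1}\beta_k,\gamma K)$. We claim that for every $\iota_k$-invariant $F>0$ for which the expectations are finite,
\begin{equation}\label{eq:onestep}
\E_b\bigl[U_\gamma(FB_kH_T)\bigr]\le\E_b\bigl[U_\gamma\bigl(FG^{(k-1)}_Te^{d_k^2\xi_k^2/(2\gamma)}\bigr)\bigr].
\end{equation}
On the event that $H$ and $H\circ\iota_k$ meet, the inequality holds pointwise. The complementary event is invariant. On it we have $\kappa_k>0$ and, as in Lemma~\ref{lem:surgery},
\begin{equation*}
H_T=\bar H(1+\theta\sgn\xi_k),\qquad G^{(k-1)}_T=B_k\bar H,
\end{equation*}
with invariant $\bar H>0$ and $\theta\in[0,1)$. Use Lemma~\ref{lem:reflect} to average over each pair $\{\omega,\iota_k\omega\}$, and absorb the factor $B_k^{1-\gamma}$ into the weights. Since $B_k/(B_k\circ\iota_k)=\exp(2\xi_ke_k^\intercal\Sigma_ka_k)$, the two signs of $\xi_k$ receive weights proportional to $e^{\pm s|\xi_k|}$, where
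\begin{equation*}
s:=e_k^\intercal(\beta_k-\gamma\Sigma_ka_k)\le d_k.
\end{equation*}
The inequality follows from \eqref{eq:normal}. So it suffices to show that the lottery $1\pm\theta$ with these weights has certainty equivalent at most $e^{y^2/(2\gamma)}$, where $y:=d_k|\xi_k|$.

Replacing the weights by $e^{\pm y}/(2\cosh y)$ only increases the certainty equivalent. With the state price density $e^{\mp y}\cosh y$, the lottery then has price $1$. By H\"older's inequality, as in \eqref{eq:power}, the logarithm of its certainty equivalent is at most
\begin{equation*}
\frac{\gamma\log\cosh(y/\gamma)-\log\cosh y}{1-\gamma}=\frac{y^2}{2\gamma}-\frac{\gamma\varphi(y/\gamma)-\varphi(y)}{1-\gamma},\qquad\varphi(y):=\frac{y^2}2-\log\cosh y.
\end{equation*}
The subtracted fraction is nonnegative, because $\varphi$ is convex and $\varphi(0)=0$. The bound for $\gamma=1$ follows by continuity. This proves \eqref{eq:onestep}.

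\emph{4. Summing the steps.}
Let
\begin{equation*}
\ell_k:=\frac{d_k^2\xi_k^2}{2\gamma}+\frac{\kappa_k^2(\xi_k^2-1)}2.
\end{equation*}
This is a deterministic function $\ell_k(\pi_k,\Delta_k)$ of the proportion and the increment. Define
\begin{equation*}
\Lambda_k:=\sum_{\substack{j>k\\ j\text{ in the block of }k}}\ell_j+\sum_{\text{later blocks }J}\ \max_{v\in\Pi}\sum_{j\in J}\ell_j(v,\Delta_j),
\end{equation*}
where all blocks count as later when $k=0$. Then $\Lambda_N=0$ and $\Lambda_{k-1}\geq\ell_k+\Lambda_k$. Moreover $\Lambda_k$ is $\iota_k$-invariant, since the proportion in the block of $k$ is determined by time $t_{k-1}$.

For fixed $v\in\Pi$, the corresponding $\xi_j$ are independent normal variables with variance $1$ and mean $O(N^{-1/2})$, and $d_j$ and $\kappa_j$ are deterministic and $O(N^{-1/2})$. As in \eqref{eq:d}, $\sum_jd_j^2\to\tau_{\gamma K}(b)$. There are finitely many blocks and values of $v$. Hence $\Lambda_0\to\tau_{\gamma K}(b)/(2\gamma)$ in probability, and every exponential moment of the $\Lambda_k$ is bounded for large $N$.

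Use \eqref{eq:growth}, the bound $\cosh r\le e^{r^2/2}$, and \eqref{eq:onestep} with $F:=x_{t_{k-1}}\exp(\Lambda_k+\kappa_k^2(\xi_k^2-1)/2)$. For large $N$ this gives
\begin{equation*}
\E_b\bigl[U_\gamma(x_{t_k}G^{(k)}_Te^{\Lambda_k})\bigr]\le\E_b\bigl[U_\gamma(FB_kH_T)\bigr]\le\E_b\bigl[U_\gamma(x_{t_{k-1}}G^{(k-1)}_Te^{\Lambda_{k-1}})\bigr].
\end{equation*}
Therefore $\E_b[U_\gamma(x_T)]\le\E_b[U_\gamma(x_0G^{(0)}_Te^{\Lambda_0})]$. All moments of $G^{(0)}_T$ are bounded uniformly in $N$, so
\begin{equation*}
\CE_{b,\gamma}(x_T)\le e^{\tau_{\gamma K}(b)/(2\gamma)}\liminf_N\CE_{b,\gamma}(x_0G^{(0)}_T).
\end{equation*}
A final application of Lemma~\ref{lem:closure} provides $\hat u$.
\end{proof}

\subsection{Converse Results}
It is natural to ask whether every tightening of a constraint has the property just proved. The next theorem shows that it does not, and gives the exact condition for cones.

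\begin{theorem}\label{thm:converse}
Suppose that $C_t\equiv C$ is constant.
\begin{enumerate}
\item[(i)] Let $K$ be closed with $0\in K$. If the conclusion of Theorem~\ref{thm:convex} holds, even for $\gamma=1$ alone, then $K$ is convex.
\item[(ii)] Let $K\subset K'$ be closed convex cones. The following are equivalent.
\begin{enumerate}
\item[(a)] The function $g:=S_{K'}(\cdot,C)-S_K(\cdot,C)$ is convex.
\item[(b)] For every admissible $K'$-valued $u$ there is an admissible $K$-valued $\hat u$ such that, for every $b$, $\Law_b(x^{\hat u}_T)\succeq_{\tau}\Law_b(x^u_T)$ with $\tau=\Theta_{K'}(b)-\Theta_K(b)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1. Sufficiency in (ii).}
The function $g$ is nonnegative, convex and positively homogeneous of degree two, so $\sqrt g$ is sublinear. The same holds for its multiple $g_k:=S_{K'}(\cdot,\Sigma_k)-S_K(\cdot,\Sigma_k)$. By projecting, we may choose the approximating grid strategies to be $K'$-valued. The gradient of $S_K(\cdot,\Sigma_k)$ at $\beta$ is twice the projection of $\Sigma_k^{-1}\beta$ onto $K$. At $\beta=\Sigma_ku_k$ we thus have $g_k=\kappa_k^2$ and $\nabla g_k=2\kappa_ke_k$. If $\kappa_k>0$, then $e_k$ is a gradient of the sublinear function $\sqrt{g_k}$, whence $e_k^\intercal\beta_k\le\sqrt{g_k(\beta_k)}$. So \eqref{eq:d} holds with $d_k:=\sqrt{g_k(\beta_k)}$ and $\tau=\Theta_{K'}(b)-\Theta_K(b)$. The proofs of Lemma~\ref{lem:price} and Theorem~\ref{thm:cone} use nothing else about $d_k$.

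\emph{2. Necessity.}
We treat both parts together, taking $K':=\R^m$ in (i). Fix $\beta^1,\beta^2\in\R^m$ with midpoint $\bar\beta$. For small $h>0$ consider the markets $b^i:=\beta^i\mathbf 1_{[0,h]}$, and let $\bar\E$ be the expectation under their equal mixture. Let $v\in K'$ attain the supremum defining $S_{K'}(\bar\beta,C)$. Let $u$ hold the proportions $v$ until time $h$ and no stocks afterwards. Then $\bar\E[\log(x^u_T/x_0)]=\frac h2S_{K'}(\bar\beta,C)$. The hypothesis, combined in case (ii) with the proof of Corollary~\ref{cor:eff}(ii), provides a $K$-feasible $\hat u$ with
\begin{equation}\label{eq:lower}
\bar\E[\log(x^{\hat u}_T/x_0)]\geq\frac h2S_{K'}(\bar\beta,C)-\frac h4\bigl(g(\beta^1)+g(\beta^2)\bigr).
\end{equation}
In particular $x^{\hat u}>0$. Let $\pi:=\hat u/x^{\hat u}$. In either market,
\begin{equation*}
\log(x^{\hat u}_T/x_0)=2\log L_T+\int_0^T\bigl(\pi_t^\intercal b^i_t-\tfrac14|\pi_t|_C^2\bigr)\,dt,
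\end{equation*}
where $L$ is the stochastic exponential of $\frac12\int\pi^\intercal\sigma\,dW$. Since $\E_{b^i}[\log L_T]\le0$, \eqref{eq:lower} forces $\E_{b^i}\int_0^T|\pi_t|^2dt<\infty$. The stochastic integral in $\log x^{\hat u}_T$ therefore has mean zero. With $\hat\beta_t$ the posterior mean of $\beta^i$ given $\F_t$, we get
\begin{equation*}
\bar\E[\log(x^{\hat u}_T/x_0)]\le\bar\E\int_0^h\bigl(\pi_t^\intercal\hat\beta_t-\tfrac12|\pi_t|_C^2\bigr)\,dt\le\frac12\,\bar\E\int_0^hS_K(\hat\beta_t,C)\,dt.
\end{equation*}
As $h\to0$, the total variation distance between $\PP_{b^1}$ and $\PP_{b^2}$ tends to zero. Hence $\sup_t\bar\E|\hat\beta_t-\bar\beta|\to0$, and the right-hand side is $\frac h2S_K(\bar\beta,C)+o(h)$. Comparison with \eqref{eq:lower} gives $g(\bar\beta)\le\frac12(g(\beta^1)+g(\beta^2))$. Being continuous, $g$ is convex. In case (i) the zero set of $g\geq0$ is $CK$, so $K$ is convex.
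\end{proof}

\section{Examples}\label{sec:examples}

The first three examples have one stock, with $\sigma=1$, $T=2$, $K=\R_+$ and $w=x_0+1$. Write $y:=w-x$. A strategy of the form $u=\phi y$ satisfies $dy_t=-\phi_ty_t\,dR_t$ with $y_0=1$.

\textbf{Truncating the feedback coefficient fails.}
Take $\phi=-\varepsilon$ on $(0,1]$ and $\phi=2^{-1/2}|R_1|\mathbf 1_{\{R_1<-L\}}$ on $(1,2]$. In the market $b=0$,
\begin{equation*}
\E_0[y_2^2]=\E_0\bigl[e^{2\varepsilon R_1-\varepsilon^2}e^{\phi_2^2}\bigr]\le e^{\varepsilon^2}+\int_{-\infty}^{-L}e^{2\varepsilon r}\,dr.
\end{equation*}
The MV efficiency is thus arbitrarily close to $1$ if we take $\varepsilon$ small and then $L$ large. If $\phi$ is replaced by $\phi_+$, the second moment becomes $\E_0[e^{\phi_2^2}]=\infty$, and the efficiency is $0$.

\textbf{Truncating the dollar position fails.}
Take $b=\beta\mathbf 1_{(1,2]}$ with $\beta>0$. Let $\phi=-\varepsilon$ on $(0,1]$ and $\phi=\beta$ on $(1,2]$. Then $\E_b[y_2^2]=e^{\varepsilon^2-\beta^2}$, so the efficiency is $e^{-\varepsilon^2}$. The strategy $u_+$ ends with $w-x_2=1-y_1+y_2$. As $\beta\to\infty$, its second moment tends to $e^{\varepsilon^2}-1>0$, while the no-shorting optimum is $e^{-\beta^2}$. Its efficiency tends to $0$.

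\textbf{The drift may not react to prices.}
Let the drift be $0$ on $(0,1]$ and $\mathbf 1_{\{R_1>0\}}$ on $(1,2]$. It is nonnegative, so the integral defining $\tau_K$ vanishes on every path. The unconstrained MV problem reduces to minimizing $\E[y_1^2\exp(-\mathbf 1_{\{R_1>0\}})]$ subject to $\E[y_1]=1$. The unique minimizer is proportional to $\exp(\mathbf 1_{\{R_1>0\}})$, and the unique admissible strategy that replicates it is short on $(0,1)$. A no-shorting strategy that dominated the optimum in the second order would, when stopped at $w$, also be optimal. Hence none exists, and Theorem~\ref{thm:cone} does not extend in its present form to price-dependent drifts.

\textbf{Extending a partial ban.}
Take two stocks with constant correlation $\cos\alpha$, where $0<\alpha<\pi$, and let $K'=\R_+\times\R$ and $K=\R^2_+$. In coordinates in which $C=I$, these are the sectors of angles $[0,\pi]$ and $[0,\alpha]$. The zero set of $g$ is the sector $[-\pi/2,\alpha]$, which is not convex when $\alpha>\pi/2$. When $\alpha\le\pi/2$, $g$ is the squared distance to this convex sector and so is convex. By Theorem~\ref{thm:converse}, extending a short-sale ban from one stock to both has property (b) if and only if their correlation is nonnegative.

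\section{Conclusions}\label{sec:conc}

With known deterministic volatility and an unknown deterministic drift, a cone constraint need not cost a learning investor more than it costs an informed one. This holds for the whole distribution of terminal wealth, in all markets at once and at every sample size. For power utilities the comparison extends to every closed convex set of proportions containing the origin. In this model, the difficulties that no-shorting creates for RL are therefore analytical and computational: the constraint does not call for more data. It remains open whether the conversion can be carried out in polynomial time, and whether the comparison holds for the ordinary Sharpe ratio in place of the monotone one.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:closure}}\label{app:closure}

We adapt the maximal element argument of \citet{ds}. We use their Lemma~A1.1 in the following form: if $(F_j)$ is nonnegative and bounded in $L^1$, there are $F_j'\in\operatorname{conv}(F_j,F_{j+1},\dots)$ that converge almost surely to a finite limit. We call the $F_j'$ forward convex combinations.

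Let $\mathcal X$ be the set of terminal wealths of $K$-feasible strategies, and let $\bar{\mathcal X}$ be its closure in probability. Both sets are convex. Their elements satisfy $\E_0[F]\le x_0$, because a solvent wealth process is a $\PP_0$-supermartingale. Let $F_0\in\bar{\mathcal X}$ be the almost sure limit of forward convex combinations of the $x^{v^j}_T$. We have $U_\gamma(x)\le c(1+x^r)$ for some $r\in(0,1)$ and $c>0$. By \eqref{eq:holder}, the positive parts of $U_\gamma(F)$, $F\in\mathcal X$, are thus uniformly integrable under each $\PP_b$. Concavity and Fatou's lemma give
\begin{equation*}
\E_b[U_\gamma(F_0)]\geq\liminf_j\E_b[U_\gamma(x^{v^j}_T)]\qquad\text{for all }b,\gamma.
\end{equation*}
It remains to find an element of $\mathcal X$ that dominates $F_0$.

Taking forward convex combinations of a minimizing sequence, we find a minimizer $F^*$ of $\E_0[e^{-F}]$ over $\{F\in\bar{\mathcal X}:F\geq F_0\}$. No other element of $\bar{\mathcal X}$ dominates $F^*$. Choose $K$-feasible strategies $u^j$, with wealth $x^j$, such that $x^j_T\to F^*$ almost surely.

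We claim that $\sup_t|x^i_t-x^j_t|\to0$ in probability as $i,j\to\infty$. If not, there are $\varepsilon>0$ and $i_l,j_l\to\infty$ such that the event $E_l$ that $x^{i_l}-x^{j_l}$ reaches $\varepsilon$ has $\PP_0$-probability at least $\varepsilon$. Follow $u^{i_l}$ until this happens, and $u^{j_l}$ afterwards. The resulting strategy is $K$-feasible, because $xK\subset(x+\varepsilon)K$ for $x\geq0$. Its terminal wealth is at least $\min(x^{i_l}_T,x^{j_l}_T)+\varepsilon\mathbf 1_{E_l}$. Forward convex combinations then produce an element of $\bar{\mathcal X}$ that dominates $F^*+\varepsilon\chi$, where $\chi\geq0$ and $\E_0[\chi]\geq\varepsilon$. This contradicts the choice of $F^*$.

For continuous local martingales starting at zero, uniform convergence to zero in probability implies that the quadratic variations tend to zero in probability. Hence there is a strategy $v$ with $\int_0^T|u^j_t-v_t|^2dt\to0$ in probability, and $x^j\to x^v$ uniformly in probability. Since $K$ is closed, $v_t\in x^v_tK$ almost everywhere on $\{x^v_t>0\}$. A nonnegative local martingale is absorbed at zero, so $v_t=0$ almost everywhere on $\{x^v_t=0\}$. Thus $v$ is $K$-feasible and $x^v_T=F^*\geq F_0$. \qed

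\begin{thebibliography}{99}

\bibitem[Abou Hamad et al.(2026)]{abouhamad}
C. Abou Hamad, D. Delacour, T. Gourgues-Nassans, C. Handouka, L. Pena and C. Bongiorno. Does end-to-end portfolio optimization always need constrained decision-focused learning? arXiv:2612.02021, 2026.

\bibitem[Bellec(2018)]{bellec}
P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Annals of Statistics}, 46:745--780, 2018.

\bibitem[Brock and Solynin(2000)]{bs}
F. Brock and A. Yu. Solynin. An approach to symmetrization via polarization. \emph{Transactions of the American Mathematical Society}, 352:1759--1796, 2000.

\bibitem[\v{C}ern\'y(2020)]{cerny}
A. \v{C}ern\'y. Semimartingale theory of monotone mean--variance portfolio allocation. \emph{Mathematical Finance}, 30:1168--1178, 2020.

\bibitem[Cvitani\'c and Karatzas(1992)]{ck}
J. Cvitani\'c and I. Karatzas. Convex duality in constrained portfolio optimization. \emph{Annals of Applied Probability}, 2:767--818, 1992.

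\bibitem[De Franco et al.(2019)]{dnp}
C. De Franco, J. Nicolle and H. Pham. Bayesian learning for the Markowitz portfolio selection problem. \emph{International Journal of Theoretical and Applied Finance}, 22:1950037, 2019.

\bibitem[Delbaen and Schachermayer(1994)]{ds}
F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Mathematische Annalen}, 300:463--520, 1994.

\bibitem[Dybvig(1988)]{dybvig}
P. H. Dybvig. Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market. \emph{Review of Financial Studies}, 1:67--88, 1988.

\bibitem[Fan et al.(2012)]{fzy}
J. Fan, J. Zhang and K. Yu. Vast portfolio selection with gross-exposure constraints. \emph{Journal of the American Statistical Association}, 107:592--606, 2012.

\bibitem[Hall and Heyde(1980)]{hh}
P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

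\bibitem[Hobson(1998)]{hobson}
D. G. Hobson. Volatility misspecification, option pricing and superreplication via coupling. \emph{Annals of Applied Probability}, 8:193--205, 1998.

\bibitem[Hu and Zhou(2005)]{huzhou}
Y. Hu and X. Y. Zhou. Constrained stochastic LQ control with random coefficients, and application to portfolio selection. \emph{SIAM Journal on Control and Optimization}, 44:444--466, 2005.

\bibitem[Huang et al.(2024)]{hjz}
Y. Huang, Y. Jia and X. Y. Zhou. Mean--variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study. arXiv:2412.16175, 2024.

\bibitem[Jagannathan and Ma(2003)]{jm}
R. Jagannathan and T. Ma. Risk reduction in large portfolios: Why imposing the wrong constraints helps. \emph{Journal of Finance}, 58:1651--1683, 2003.

\bibitem[Li et al.(2002)]{lizhoulim}
X. Li, X. Y. Zhou and A. E. B. Lim. Dynamic mean--variance portfolio selection with no-shorting constraints. \emph{SIAM Journal on Control and Optimization}, 40:1540--1555, 2002.

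\bibitem[Li et al.(2026)]{lwz}
X. Li, Y. Wang and X. Y. Zhou. Dynamic mean--variance portfolio selection with no-shorting constraints and unknown investment opportunity sets. arXiv:2607.16625, 2026.

\bibitem[Markowitz(1952)]{markowitz}
H. Markowitz. Portfolio selection. \emph{Journal of Finance}, 7:77--91, 1952.

\bibitem[Strassen(1965)]{strassen}
V. Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\bibitem[Wang and Zhou(2020)]{wangzhou}
H. Wang and X. Y. Zhou. Continuous-time mean--variance portfolio selection: A reinforcement learning framework. \emph{Mathematical Finance}, 30:1273--1308, 2020.

\bibitem[Wang et al.(2020)]{wzz}
H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research}, 21(198):1--34, 2020.

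\bibitem[Wu et al.(2026)]{wplw}
W. Wu, Q. Pan, X. Li and P. Wu. Reinforcement learning for constrained stochastic linear--quadratic control in continuous time. arXiv:2610.34995, 2026.

\bibitem[Zhang et al.(2026)]{zlz}
M. Zhang, X. Li and X. Zhang. Continuous-time mean--variance portfolio selection reinforcement learning problems for a Markov regime-switching system with no-shorting constraints. arXiv:2610.32301, 2026.

\bibitem[Zhou and Li(2000)]{zhouli}
X. Y. Zhou and D. Li. Continuous-time mean--variance portfolio selection: A stochastic LQ framework. \emph{Applied Mathematics and Optimization}, 42:19--33, 2000.

\end{thebibliography}

\end{document}
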